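\documentclass{llncs}

\usepackage{latexsym}
\usepackage{amsmath}

\newcommand{\At}{\mbox{{\it At}}}
\newcommand{\LF}{\mbox{{\it LF}}}
\newcommand{\lm}{\mbox{{\it lm}}}
\newcommand{\xp}{\mbox{{\it expand}}}
\newcommand{\smo}{\mbox{{\it smodels}}}
\newcommand{\n}{\mbox{{\bf not}}}
\newcommand{\lar}{\leftarrow}

\title{The worst-case cost of smodels and related solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We analyze {\em smodels} and related solvers on propositional normal
programs with $n$ atoms and no atom repeated within a clause. With its
standard heuristic and ties broken by a fixed order of atoms, the
{\em smodels} algorithm reaches, in the worst case, $\Theta(3^{n/3})$
leaves if clauses have at most two literals, between $\Omega(1.618^n)$
and $O(1.84^n)$ leaves if they have at most three, and $\Theta(2^n)$
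leaves if four are allowed. For longer clauses no heuristic helps much.
For every $\varepsilon>0$ we construct programs of linear size and
bounded clause length that have no stable models and require
$\Omega((2-\varepsilon)^n)$ steps from solvers of three kinds: those
that branch and learn clauses on atoms only, those that branch on atoms
and bodies without learning, and those that add loop formulas for sets
of underivable atoms of candidate models. The bounds are unconditional.
They do not cover conflict-driven solvers such as {\em clasp}.
\end{abstract}

\section{Introduction}
\label{intro}

Stable models of logic programs \cite{gl88} are computed in practice by
search combined with propagation. In this paper we ask how much this
approach gains, in the worst case, over testing all $2^n$ sets of atoms.
Here and below, $n$ is the number of atoms of the input program, and a
{\em $t$-program} is a program with at most $t$ literals in each clause,
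the head included.

Lonc and Truszczy\'nski \cite{lt02} designed the first algorithms that
provably improve on exhaustive search. Up to polynomial factors, they
list the stable models of a 2-program in time $3^{n/3}$, which is
optimal, and those of a 3-program in time $1.70711^n$, later reduced to
about $1.6701^n$ \cite{lt06}. They also raised two questions. The first
is the worst-case analysis of solvers such as {\em smodels}
\cite{sns02}, for which they had estimates only on 2-programs
($1.46558^n$ for the whole class). The second is whether a search for
{\em one} stable model can be pruned substantially more than a search
for all of them. Their lower bounds count the models to be printed, and
so say nothing about it.

Exponential lower bounds for such solvers have been obtained since,
through connections with resolution \cite{gm05,jo08} and through the
tableau calculi of Gebser and Schaub \cite{gs06,agjs06}; see also
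\cite{cp10}. Lifschitz and Razborov \cite{lr06} explained, under a
complexity assumption, why a program may need very many loop formulas.
Those works separate polynomial from superpolynomial behavior, whereas
our concern is the base of the exponent. For satisfiability, bases
approaching 2 are known for tree-like \cite{pi00} and regular
\cite{bi13} resolution. The usual translation of formulas into programs
spends at least two atoms per variable, so it turns these into bases of
at most $\sqrt 2$.

We first analyze the {\em smodels} algorithm as published, with its own
heuristic and with ties broken by a fixed order of atoms. We assume, as
everywhere in the paper, that no atom occurs twice in a clause. On
2-programs the search tree has at most $3^{n/3}$ leaves. Thus
{\em smodels} itself lists their stable models in optimal worst-case
time, up to a polynomial factor. On 3-programs its worst case lies
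between $\Omega(1.618^n)$ and $O(1.84^n)$. On 4-programs it may reach
$2^{n-5}$ leaves, so the non-trivial upper bound sought in \cite{lt02}
does not exist for any $t\geq 4$.

Our main result shows that, as $t$ grows, the choice of heuristic ceases
to matter. For each $t\geq 15$ we construct one family of $t$-programs
of linear size and without stable models that requires
$2^{n(1-O(\log t/t))}$ steps from
\begin{enumerate}
\item solvers that use the inference rules of {\em smodels} and reason
about atoms only, even with clause learning and restarts;
\item tableau solvers, which may branch on atoms and on bodies of clauses
but do not learn;
\item solvers such as {\em assat} \cite{lz04} and {\em cmodels}
\cite{glm06}, which obtain candidate models from a satisfiability solver
and add loop formulas for sets of their underivable atoms, however
powerful that satisfiability solver is.
\end{enumerate}
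For the first two kinds the saving in the exponent is correct up to a
factor $O(\log t)$, since a suitable heuristic achieves
$2^{n(1-\Omega(1/t))}$. For the first kind we also prove a general
transfer theorem: any lower bound on the maximum number of stable models
of $t$-programs is a lower bound on the cost of deciding whether a
$(t+1)$-program, with one more atom, has a stable model. Finally, with no
bound on clause length, all three kinds need $2^{n-o(n)}$ steps on
programs of quadratic size. For these solvers, then, looking for one
model has the same worst-case base as listing all of them.

Our analysis stops short of solvers that learn clauses over bodies and
also detect unfounded sets under partial assignments, as {\em clasp} does
\cite{gks12}. We return to them in Section \ref{disc}.

\section{Preliminaries}
\label{prel}

We follow the terminology of \cite{lt02}. A {\em literal} is an atom $a$
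or an expression $\n(a)$. These two are {\em dual}, and $\bar\beta$
denotes the dual of $\beta$. A {\em program} $P$ is a finite set of
{\em definite clauses} $a\lar B$ and {\em constraints} $\lar B$. Here $a$
is the {\em head} and $B$, a set of literals, is the {\em body}. The atoms
occurring in $B$ without negation form the {\em positive body}. A clause
is {\em purely negative} if its positive body is empty. We write $\At(P)$
for the set of atoms of $P$. The {\em size} of $P$ is the number of
occurrences of literals in it.

We assume that constraints have nonempty bodies and that no atom occurs
twice in a clause. The latter is achieved, without changing stable
models, by deleting tautological clauses and deleting the head $a$ from
any clause whose body contains $\n(a)$.

For a set $L$ of literals, let $L^+=\{a\colon a\in L\}$ and
$L^-=\{a\colon \n(a)\in L\}$. Atoms outside $L^+\cup L^-$ are
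{\em unassigned}. The set $L$ is {\em consistent} if
$L^+\cap L^-=\emptyset$. A set $M$ of atoms is {\em consistent with} $L$
if $L^+\subseteq M$ and $L^-\cap M=\emptyset$. A clause is {\em live}
under $L$ if no literal of its body has its dual in $L$.

We identify a set $M\subseteq\At(P)$ with the interpretation in which
exactly its elements are true. A model $M$ of $P$ is {\em supported} if
each of its atoms is the head of a clause whose body is true in $M$. It
is {\em stable} if $M=\lm(P^M)$, where $\lm(P^M)$ is the least model of
the reduct of the definite clauses of $P$ \cite{gl88}. A stable model is
supported, and is a minimal model of the definite clauses of $P$.

A definite clause is {\em external} for $U\subseteq\At(P)$ if its head is
in $U$ and its positive body is disjoint from $U$. The {\em loop formula}
$\LF(U)$ says that if some atom of $U$ is true, then so is the body of
some clause external for $U$. We use the theorem of Lin and Zhao
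\cite{lz04} in the form given by Lee \cite{lee05}.

\begin{proposition}
\label{lee}
A model of $P$ is stable if and only if it satisfies $\LF(U)$ for every
$U\subseteq\At(P)$.
\end{proposition}

\section{A high-level view of the solvers}
\label{top-view}

We begin with the algorithm of \cite{sns02}. The procedure $\xp(L)$ adds
literals to $L$, one at a time, by the following rules.
\begin{description}
\item[(E1)] If the body of a definite clause is contained in $L$, add its
head.
\item[(E2)] If a clause is a constraint or has its head in $L^-$, and all
literals of its body other than a body literal $\beta$ are in $L$, add
$\bar\beta$.
\item[(E3)] If $a\in L^+$ is the head of exactly one live clause, add the
literals of its body.
\item[(E4)] If no live clause is external for $U$, add $\n(a)$ for
$a\in U$.
\end{description}
We call each addition of a new literal an {\em inference}. The procedure
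stops when no inference is possible, or {\em fails} as soon as $L$ becomes
inconsistent. The search starts with the call $\smo(\emptyset)$.

\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\quad\=\kill
$\smo(L)$\\
(1)\>\>$L:=\xp(L)$;\\
(2)\>\>{\bf while} $L$ is consistent and $\xp(L\cup\{\beta\})$ fails\\
\>\>\>\>for a literal $\beta$ on an unassigned atom {\bf do}
$L:=\xp(L\cup\{\bar\beta\})$;\\
(3)\>\>{\bf if} $L$ is inconsistent {\bf then} return;\\
(4)\>\>{\bf if} no atom is unassigned {\bf then} output $L^+$ and return;\\
(5)\>\>choose an unassigned atom $a$;\\
(6)\>\>$\smo(L\cup\{a\})$; $\smo(L\cup\{\n(a)\})$.
\end{tabbing}

A {\em leaf} is a call that returns in line (3) or (4). A consistent set
$L$ is {\em closed} if lines (1) and (2) leave it unchanged. A
{\em heuristic} is any way of making the choice in line (5). For a closed
set $L$ and an unassigned atom $a$, count the atoms newly assigned in
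$\xp(L\cup\{a\})$ and in $\xp(L\cup\{\n(a)\})$, including $a$ itself. If
the two counts are $p\leq q$, then $(p,q)$ is the {\em score} of $a$. The
{\em standard heuristic} \cite{sns02} chooses an atom with the
lexicographically largest score. We let it break ties by a linear order
of atoms that is supplied with the program. With this heuristic the
running time is within a polynomial factor of the number of leaves.

Two atoms are {\em linked} under $L$ if they are exactly the unassigned
atoms of a live clause whose head, if any, is not in $L^+$.

\begin{lemma}
\label{link}
Let $L$ be closed and let $a$ be unassigned. Then $a$ is the head of a
live clause, and each such clause has an unassigned atom in its body.
Every atom linked to $a$ is assigned in $\xp(L\cup\{a\})$ or in
$\xp(L\cup\{\n(a)\})$.
\end{lemma}
Proof: The first two claims hold because otherwise (E4), with $U=\{a\}$,
or (E1) would assign $a$. For the third, take the linking clause. Make
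$a$ false if it is the head, and otherwise make its body literal true.
Then (E1) or (E2) assigns the other atom. \hfill$\Box$

\smallskip
The next lemma is immediate from the rules, once we note that a purely
negative clause is external for every set containing its head.

\begin{lemma}
\label{quiet}
Let $L$ be consistent. Suppose that each live clause has its head in
$L^+$ or has at least two unassigned atoms, and that each atom outside
$L^-$ is the head of at least two live purely negative clauses. Then
$\xp(L)=L$.
\end{lemma}

To obtain bounds that hold for all heuristics, we now define three
measures of a program $P$ that has no stable models.

\smallskip\noindent
{\bf Reasoning about atoms.} A consistent set $L$ of literals is a
{\em conflict set} if
\begin{enumerate}
\item[(a)] $L$ contains the body of a clause that is a constraint or has
its head in $L^-$, or
\item[(b)] for some $U$ with $U\cap L^+\neq\emptyset$, no clause external
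for $U$ is live under $L$.
\end{enumerate}
In case (b), every set of atoms consistent with $L$ violates $\LF(U)$.
Let $c(P)$ be the least number of conflict sets such that every subset of
$\At(P)$ is consistent with one of them.

\begin{proposition}
\label{cover}
If $P$ has no stable models then {\em smodels}, with any heuristic, makes
at least $c(P)$ inferences on $P$.
\end{proposition}
Proof: If an inference adds $\beta$ to $L$, then $L\cup\{\bar\beta\}$ is a
conflict set. It is of type (a) for (E1) and (E2), and of type (b) for
(E3), with $U=\{a\}$, and for (E4). Given $M\subseteq\At(P)$, follow the
computation as follows. In line (6), enter the call whose new literal is
true in $M$. In line (2), enter a failing trial $\xp(L\cup\{\beta\})$ if
$\beta$ is true in $M$. This path ends with an inconsistent set. The
first literal on it that is false in $M$ is added by an inference, and
$M$ is consistent with the conflict set of that inference. \hfill$\Box$

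\smallskip
The bound $c(P)$ also applies when (E1)--(E4) are combined with restarts
and the learning of clauses over $\At(P)$, as in \cite{ws04}. Such a
solver derives a contradiction, by classical reasoning, from the
negations of the conflict sets that justify its applications of these
rules. Those conflict sets must therefore cover all subsets of $\At(P)$.

\smallskip\noindent
{\bf Branching on bodies.} Consider a binary tree in which each internal
node asks for the truth value of an atom of $P$ or of the body of a
clause of $P$. Each supported model follows a path to a leaf. The tree
{\em refutes} $P$ if, for each leaf, some loop formula is violated by all
supported models that reach the leaf. Let $d(P)$ be the least number of
leaves of such a tree.

A contradictory tableau with $e$ entries in the calculus of \cite{gs06}
(see also \cite{jo08}) yields a refuting tree with at most $e+1$ leaves.
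Indeed, replace each cut and each deduced entry by a question. The answer
opposite to a deduced entry is either given by no supported model on the
branch, or makes an atom of some set $U$ true and all bodies of clauses
external for $U$ false. In both cases it may lead to a leaf. Hence a
tableau solver needs at least $d(P)-1$ steps.

\smallskip\noindent
{\bf Testing candidates.} The solvers {\em assat} \cite{lz04} and
{\em cmodels} \cite{glm06} obtain a supported model $M$ from a
satisfiability solver. If $M$ is not stable, they add the loop formulas
of some subsets of $M\setminus\lm(P^M)$, or consequences of these
formulas, and continue. Call $U$ {\em exposed} if
$U\subseteq M\setminus\lm(P^M)$ for some supported model $M$. Let $f(P)$
be the least number of exposed sets such that every supported model
violates the loop formula of one of them. A solver of this kind must
generate at least $f(P)$ sets, whatever satisfiability solver it uses.

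\section{$t$-programs}
\label{tp}

The main purpose of this section is to prove the following two theorems.

\begin{theorem}
\label{main}
Let $t\geq 15$, $r\geq 1$ and $n=(2t-3)r+1$. There is a $t$-program $P$
with $n$ atoms, of size at most $t^24^tr$ and with no stable models, such
that each of $c(P)$, $d(P)$ and $f(P)$ is at least
\[
\left(\frac15\binom{2t-3}{t-1}\right)^r\geq 2^{(n-1)(1-\varepsilon_t)},
\qquad\mbox{where}\quad
\varepsilon_t=\frac{\log_2(10\sqrt{t-1})}{2t-3}.
\]
\end{theorem}

\begin{theorem}
\label{upper}
For every $t$-program with $n$ atoms there is a heuristic with which
{\em smodels} has at most $16\times 2^{n(1-1/(36t))}$ leaves.
\end{theorem}

We start with Theorem \ref{main}. The construction builds on the programs
used in \cite{lt02} to obtain many stable models. Each of their blocks
selects $s$ out of $2s-1$ atoms. We keep all these selections as
supported models, but make most of their atoms depend on each other in a
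circle. Which atoms do so will change whenever one selected atom is
exchanged for another.

Let $s=t-1$ and let $X$ be a set of $2s-1$ atoms. A {\em state} is an
$s$-element subset of $X$, and $\sigma=\binom{2s-1}{s}$ is the number of
states. Two states are {\em neighbors} if they share $s-1$ atoms.

\begin{lemma}
\label{label}
If $s\geq 14$, one can assign to each state $S$ a set $u(S)\subseteq S$
of $s-3$ atoms so that
\begin{enumerate}
\item $u(S)\cap S'\neq u(S')\cap S$ whenever $S$ and $S'$ are neighbors,
and
\item $u$ takes at least $\sigma/5$ different values.
\end{enumerate}
\end{lemma}
Proof: We process the states one by one. A state $S$ has $\binom s3$
subsets with $s-3$ elements. Such a subset is determined by its
intersection with a neighbor $S'$, because $S\setminus S'$ is a single
atom. Hence condition 1 lets each neighbor processed earlier forbid at
most one subset. There are $s(s-1)\leq\frac12\binom s3$ neighbors, so at
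least half of the subsets are permitted. We take a permitted subset as
$u(S)$, and choose one not used before whenever we can.

Let $w$ be the number of values used in the end. Exactly $w$ states
received a new value. Each of the other $\sigma-w$ states contains at
least $\frac12\binom s3$ used values. Each value is contained in
$\binom{s+2}{3}\leq 2\binom s3$ states. Thus $\sigma-w\leq 4w$.
\hfill$\Box$

\smallskip
Take disjoint copies $X_1,\ldots,X_r$ of $X$, each with its copy of $u$,
and one more atom $h$. For a state $S\subseteq X_j$, let
$N(S)=\{\n(a)\colon a\in X_j\setminus S\}$. The program $P$ consists of
the constraint $\lar\n(h)$ and, for every $j$ and every state
$S\subseteq X_j$, of the clauses
\begin{align}
a&\lar N(S) && (a\in S\setminus u(S)),\label{r1}\\
a&\lar h,\ N(S) && (a\in u(S)),\label{r2}\\
h&\lar a,\ N(S) && (a\in u(S)).\label{r3}
\end{align}
Each clause has at most $s+1=t$ literals, and each state contributes at
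most $2s$ clauses. This gives the bound on the size of $P$.

\begin{lemma}
\label{models}
The supported models of $P$ are the sets
$M=\{h\}\cup S_1\cup\dots\cup S_r$, where $S_j\subseteq X_j$ are states.
For such a model let $U(M)=\{h\}\cup u(S_1)\cup\dots\cup u(S_r)$. Then
$M\setminus\lm(P^M)=U(M)$, and $M$ violates $\LF(U)$ if and only if
$U\cap M=U(M)$.
\end{lemma}
Proof: Let $M$ be a supported model. Then $h\in M$. For each $j$ there is
a state $S\subseteq X_j$ with $N(S)$ true in $M$. This is clear if
$M\cap X_j$ is empty, and otherwise follows from the support of any atom
in $M\cap X_j$. For this state $M\cap X_j\subseteq S$, while (\ref{r1})
and (\ref{r2}) give $S\subseteq M$. So $M$ has the stated form.

Conversely, let $M$ have this form. The clauses whose bodies are true in
$M$ are exactly the clauses (\ref{r1})--(\ref{r3}) for the states
$S_1,\ldots,S_r$. Their heads are exactly the atoms of $M$, so $M$ is a
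supported model. The same clauses make up the reduct, and from them only
the heads of (\ref{r1}) can be derived. Finally, none of them is external
for $U$ if and only if $U$ avoids every set $S_j\setminus u(S_j)$, and
each atom of each $u(S_j)$ belongs to $U$ exactly when $h$ does. Together
with $U\cap M\neq\emptyset$, this says that $U\cap M=U(M)$. \hfill$\Box$

\smallskip
In particular, $P$ has no stable models. The two lemmas also give the
following property.
\begin{quote}
$(*)$ If two supported models have neighboring states $S$ and $S'$ in
some $X_j$, then no loop formula is violated by both.
\end{quote}
Indeed, if both violated $\LF(U)$, we would have
$u(S)\cap S'=U\cap S\cap S'=u(S')\cap S$. We now estimate the three
measures.

\smallskip\noindent
{\bf The measure $c(P)$.} Suppose that a conflict set $L$ is consistent
with two different supported models $M$ and $M'$. It is then of type (b),
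so all sets consistent with $L$ violate one and the same loop formula.
Choose $j$ and atoms $a,a'\in X_j$ with $a\in M\setminus M'$ and
$a'\in M'\setminus M$. Both are unassigned in $L$. Hence the supported
model $(M\setminus\{a\})\cup\{a'\}$ is also consistent with $L$, which
contradicts $(*)$. It follows that $c(P)\geq\sigma^r$.

\smallskip\noindent
{\bf The measure $f(P)$.} Let $U$ be exposed, say $U\subseteq U(M)$, and
let a supported model $M'$ violate $\LF(U)$. Then
$U(M')\subseteq U\subseteq U(M)$. The outer two sets have the same
cardinality, so $U=U(M')$. Thus each of the sets $U(M')$ has to be used,
and $f(P)\geq(\sigma/5)^r$ by Lemma \ref{label}.

\smallskip\noindent
{\bf The measure $d(P)$.} We identify supported models with tuples
$(S_1,\ldots,S_r)$. On these models, questions about $h$ and about the
body of the constraint have constant answers. Every other question has
the form ``is $a\in S_j$?'' (for an atom) or ``is $S_j=S$?'' (for a body).
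So the models that reach a node form a product $R_1\times\dots\times R_r$
of sets of states. Call a set of states {\em scattered} if it contains no
two neighbors. By $(*)$, if the product at a leaf of a refuting tree is
nonempty, then all its factors are scattered.

For a set $R$ of states of $X$, consider trees that ask these two kinds
of questions about a single state, and in which the members of $R$ that
reach any one leaf form a scattered set. Let $D(R)$ be the least possible
number of leaves reached by members of $R$. If a question splits $R$ into
$R'$ and $R''$, then $D(R)\leq D(R')+D(R'')$.

We claim that in a refuting tree there are at least $\prod_jD(R_j)$
leaves below a node with the product $R_1\times\dots\times R_r$. At a
leaf this number is 0 or 1. At an internal node the question splits one
factor, possibly trivially, and the claim follows by induction from the
inequality above. It remains to bound $D(R)$ when $R$ is the set of all
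states.

Take a tree for this set. Call a leaf {\em shared} if at least two states
reach it. On the path to a shared leaf $v$, every question about equality
is answered negatively. Let $F_v$ be the set of all states that agree
with the answers to the questions about atoms on that path. The paths to
two shared leaves must part at a question about an atom, so the sets
$F_v$ are pairwise disjoint.

The set $F_v$ consists of all states that include some fixed atoms and
exclude some others, and it has at least two members. Hence all its
members have the same positive number of neighbors in $F_v$. An
independent set in a regular graph of positive degree contains at most
half of the vertices. Therefore at most $|F_v|/2$ states reach $v$. In
total, at most $\sigma/2$ states reach shared leaves, and each of the
others has a leaf of its own. Thus $D(R)\geq\sigma/2$ and
$d(P)\geq(\sigma/2)^r$.

\smallskip
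Since $\sigma=\frac12\binom{2s}{s}\geq 2^{2s-1}/(2\sqrt s)$, Theorem
\ref{main} follows.

\medskip
We turn to Theorem \ref{upper}. The argument adapts one known for
tree-like resolution (see \cite{bt17}). View the program as a CNF formula
with clauses of length at most $t$. Its {\em canonical tree} under a
partial assignment repeatedly takes the first clause not yet satisfied
and asks about all its unassigned atoms. It stops when that clause is
falsified or when all clauses are satisfied. We use H{\aa}stad's
switching lemma \cite{has86} in the following form \cite{tha22}. Let each
atom independently be left unassigned with probability $p<1/9$, and
otherwise get a uniformly random value. Then the height $H$ of the
canonical tree satisfies $\Pr[H\geq k]\leq(9pt)^k$ for every $k$.

Put $p=1/(36t)$. The expectation of $2^H$ is then at most
$\sum_{k\geq0}2^k4^{-k}=2$. Let $Y$ be the set of unassigned atoms. By
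Markov's inequality, the expectation of $2^H$ given $Y$ exceeds 8 with
probability at most $1/4$. Also, $|Y|\geq\lfloor pn\rfloor$ with
probability at least $1/2$. Fix a set $Y$ that is this large and for
which the conditional expectation is at most 8. Let $T$ be the tree that
first asks about all atoms outside $Y$ and then continues with the
canonical trees. It has at most
$8\times2^{n-|Y|}\leq16\times2^{n(1-p)}$ leaves.

In line (5), the heuristic walks down $T$, answering according to $L$,
and chooses the first unassigned atom it meets. The walk cannot reach a
leaf. If it did, $L$ would falsify a clause or satisfy all of them. The
former is impossible for a closed set. In the latter case no unassigned
atom would be the head of a live clause, contrary to Lemma \ref{link}.
Different executions of line (5) stop at different internal nodes of $T$.
So {\em smodels} has no more leaves than $T$, and Theorem \ref{upper}
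follows.

\medskip
For the measure $c$, the passage from counting models to deciding their
existence does not depend on a particular construction. The proof
exploits the inability to branch on bodies, a weakness studied in
\cite{agjs06}.

\begin{theorem}
\label{transfer}
If a $t$-program $Q$ has $n$ atoms and $k$ stable models, then there is a
$(t+1)$-program $Q'$ with $n+1$ atoms and no stable models such that
$c(Q')\geq k$.
\end{theorem}
Proof: Take a new atom $h$. Add to $Q$ the constraint $\lar\n(h)$ and, for
each definite clause $a\lar B$ of $Q$, the clause $h\lar\n(a),B$. In any
model of $Q'$ the atom $h$ is true and has no support. So $Q'$ has no
stable models.

Let $M$ be a stable model of $Q$, and let $L$ be a conflict set for $Q'$
consistent with $M\cup\{h\}$. It suffices to show that $M$ equals
$M_0=L^+\setminus\{h\}$. Since $M\cup\{h\}$ is a model of $Q'$, the set
$L$ is of type (b) for some $U$. A clause of $Q$ external for
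$U\setminus\{h\}$ is external for $U$, so its body is false in $M$.
Proposition \ref{lee} gives $U\cap M=\emptyset$, and hence $h\in U$.

Suppose that $M_0$ violates a definite clause $a\lar B$ of $Q$. Its
positive body lies in $M_0\subseteq M$, so the clause $h\lar\n(a),B$ is
external for $U$. The body of the latter clause is true in $L^+$, so it
is live under $L$, a contradiction. Thus $M_0$ is a model of the definite
clauses of $Q$. By the minimality of $M$, we get $M_0=M$. \hfill$\Box$

\smallskip
With the standard heuristic, the exponential saving of Theorem
\ref{upper} is lost already for $t=4$.

\begin{theorem}
\label{four}
For every $n\geq5$ there are a 4-program with $n$ atoms, of size $O(n)$
and with no stable models, and an order of its atoms, for which
{\em smodels} with the standard heuristic has at least $2^{n-5}$ leaves.
\end{theorem}
Proof: Let $K$ be the program on five atoms that contains, for all
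distinct atoms $a,b,c$, the clauses
\[
a\lar\n(b),\n(c)\qquad\mbox{and}\qquad a\lar b,c.
\]
In a model of $K$, the clauses of the first kind make at least three atoms
true. Those of the second kind then make all five true, and
$\LF(\At(K))$ is violated. So no program has a stable model if its
clauses with heads in $\At(K)$ are exactly those of $K$.

Add atoms $x_1,\ldots,x_{n-5}$, placed first in the order, and the clauses
$x_i\lar\n(a),\n(b),\n(c)$ for all $i$ and all distinct
$a,b,c\in\At(K)$. Let $L$ be a consistent set that assigns at most one
atom of $K$. Each clause has at least two unassigned atoms, and each atom
is the head of at least three live purely negative clauses. By Lemma
\ref{quiet}, $\xp(L)=L$. Consequently, every consistent set that assigns
only atoms $x_i$ is closed, and all scores for it equal $(1,1)$. The
algorithm therefore goes through all $2^{n-5}$ assignments to these
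atoms. \hfill$\Box$

\section{2-programs}
\label{2pr}

On 2-programs the standard heuristic behaves very differently.

\begin{theorem}
\label{two}
With the standard heuristic and any order of atoms, {\em smodels} has at
most $3^{n/3}$ leaves on every 2-program with $n$ atoms.
\end{theorem}
Proof: We first make an observation about a closed set. Suppose that an
unassigned atom $b$ is linked to at most one atom. By Lemma \ref{link} it
is linked to exactly one, say $c$, and the live clauses with head $b$ are
among $b\lar c$ and $b\lar\n(c)$. They are not both present, since then
the trial of $\n(b)$ in line (2) would fail. So either value of $c$
determines $b$, by (E1) or by (E4). It follows that the atom chosen in
line (5) has a score $(p,q)$ with $p\geq2$.

Let $\gamma=3^{1/3}$. We prove by induction on $u$ that a call has at most
$\gamma^u$ leaves if line (2) ends with a closed set $L$ having $u$
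unassigned atoms. This is clear for $u=0$. Let $u>0$ and let the chosen
atom $a$ have the score $(p,q)$. By induction, the two recursive calls
have at most $\gamma^{u-p}$ and $\gamma^{u-q}$ leaves. These bounds are
at least 1, so they also hold for calls that return in line (3).

\smallskip\noindent
{\bf Case 1.} $p\geq2$. The total is at most $2\gamma^{u-2}<\gamma^u$.

\smallskip\noindent
{\bf Case 2.} $p=1$ and $q\geq4$. The total is at most
$\gamma^{u-1}+\gamma^{u-4}=\frac43\gamma^{u-1}<\gamma^u$.

\smallskip\noindent
{\bf Case 3.} $p=1$ and $q\leq3$. Now every score is of the form $(1,q')$
with $q'\leq3$. By Lemma \ref{link}, every unassigned atom is linked to at
most two atoms. By the observation, it is linked to exactly two. Thus
$q=3$, and one recursive call has at most $\gamma^{u-3}$ leaves.

In the other call, line (1) gives a set $L'$ that differs from $L$ only by
a literal on $a$. If $L'$ is not closed, then line (2) assigns a further
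atom or fails, and there are at most $\gamma^{u-2}\leq2\gamma^{u-3}$
leaves. Suppose that $L'$ is closed, and let $b$ be linked to $a$ under
$L$. In a 2-program, assigning an atom creates no new links. Hence $b$ is
linked to at most one atom under $L'$. By the observation and the
induction hypothesis, there are again at most $2\gamma^{u-3}$ leaves. The
total is at most $3\gamma^{u-3}=\gamma^u$. \hfill$\Box$

\smallskip
Call a {\em triangle} the program on three atoms that consists of all
clauses $a\lar\n(b)$ with $a\neq b$. A disjoint union of $n/3$ triangles
has $3^{n/3}$ stable models \cite{lt02}, so the bound is exact when 3
divides $n$.

It remains tight, up to a constant factor, for programs without stable
models. Take $k+3$ disjoint triangles, ordered one after another. For each
choice of atoms $a,b,c$, one from each of the last three triangles, add a
new atom $g$ with the clauses $g\lar a$, $g\lar b$, $g\lar c$ and
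$\lar\n(g)$. A supported model would have a false atom in each triangle,
and the corresponding $g$ would have no support. So there are no stable
models.

All atoms $g$ become true at the start. A trial within one triangle leaves
each $g$ at least two live clauses whose bodies lie in other, untouched
triangles. As long as the last three triangles are unassigned,
propagation therefore stays within a single triangle, and no trial fails.
Atoms of an untouched triangle have the score $(1,3)$. Once one of them is
made true, the other two have the score $(2,2)$ and one of them is chosen
next. Thus each of the first $k$ triangles multiplies the number of
branches by three. This gives at least $3^k$ leaves, with $n=3k+36$.

\section{3-programs}
\label{3pr}

In the remaining case the standard heuristic still improves on exhaustive
search. Let $\alpha<1.8393$ be the real root of $x^3=x^2+x+1$ and let
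$\varphi=(1+\sqrt5)/2>1.618$.

\begin{theorem}
\label{three}
With the standard heuristic and any order of atoms, {\em smodels} has at
most $\alpha^n$ leaves on every 3-program with $n$ atoms. There are
3-programs without stable models, and orders of their atoms, for which it
has $\Omega(\varphi^n)$ leaves.
\end{theorem}
Proof: For the upper bound we use the same induction as in Theorem
\ref{two}. If the score $(p,q)$ of the chosen atom $a$ has $q\geq2$, there
are at most $\alpha^{u-1}+\alpha^{u-2}<\alpha^u$ leaves.

Otherwise all scores equal $(1,1)$, so by Lemma \ref{link} no atoms are
linked. Then a live clause with head $a$ has two unassigned atoms in its
body, and they are linked under $L'=L\cup\{\n(a)\}$. If $L'$ is not
closed, its call has at most $\alpha^{u-2}$ leaves. If it is closed, the
atom chosen next has a score other than $(1,1)$, and the call has at most
$\alpha^{u-2}+\alpha^{u-3}$ leaves. Adding the call on $L\cup\{a\}$, we
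get at most $\alpha^{u-1}+\alpha^{u-2}+\alpha^{u-3}=\alpha^u$.

For the lower bound, take six disjoint copies of the program $K$ from the
proof of Theorem \ref{four}. Choose atoms $c_1,c_2,c_3,d_1,d_2,d_3$, one
from each copy. Add atoms $x_1,\ldots,x_k$, placed first in this order,
and the clauses
\begin{align*}
x_i&\lar\n(c_j),\n(d_j) && (1\leq i\leq k,\ 1\leq j\leq3),\\
&\lar x_i,x_{i+1},x_{i+2} && (1\leq i\leq k-2),\\
&\lar\n(x_i),\n(x_{i+1}),\n(x_{i+2}) && (1\leq i\leq k-2).
\end{align*}
The program has $k+30$ atoms and no stable models. Call a consistent set
$L$ a {\em prefix of length} $i\geq1$ if it assigns exactly
$x_1,\ldots,x_i$, gives no three consecutive atoms the same value and, if
$i\geq2$, gives $x_{i-1}$ and $x_i$ different values. By Lemma
\ref{quiet}, no inference applies to a prefix.

Let $i\leq k-2$ and add one literal to a prefix of length $i$. There are
two situations in which an inference follows.
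\begin{enumerate}
\item Giving one of $x_{i+1},x_{i+2}$ the value of $x_i$ forces the other
to take the opposite value. The result is a prefix of length $i+2$.
\item If one of $x_1,\ldots,x_i$ is false, then making one of $c_j,d_j$
false forces the other to be true.
\end{enumerate}
Lemma \ref{quiet} applies after this one inference, and applies directly
in all other situations. Indeed, at most one atom of each copy of $K$ is
assigned, and each of $x_1,\ldots,x_k$ keeps at least two live clauses.

Thus the prefix is closed, no score exceeds $(1,2)$, and $x_{i+1}$ is the
first atom with that score. Branching on it produces prefixes of lengths
$i+1$ and $i+2$. At the root all scores equal $(1,1)$ and $x_1$ is chosen.
The number of leaves therefore grows at least as fast as the Fibonacci
numbers. \hfill$\Box$

\section{The general case}
\label{gen}

If the length of clauses may grow with $n$, Theorem \ref{main} gives
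bounds whose base is exactly 2.

\begin{corollary}
\label{general}
For infinitely many $n$ there is a program $P$ with $n$ atoms, of size
$O(n^2)$ and with no stable models, for which $c(P)$, $d(P)$ and $f(P)$
are at least $2^{n-O(n\log\log n/\log n)}$. With no restriction on size,
all three can be made $\Omega(2^n/\sqrt n)$, for every even $n\geq28$.
\end{corollary}
Proof: For the first claim take $r=4^t$. The size is at most
$t^2r^2=O(n^2)$. Moreover $t=\Theta(\log n)$, so
$\varepsilon_t=O(\log\log n/\log n)$. For the second claim take $r=1$ and
$t=n/2+1$. \hfill$\Box$

\smallskip
The quantity $2^n/\sqrt n$ is also the order of the largest possible
number of stable models of a program with $n$ atoms. It is the number of
linear-time passes in which the general algorithm of \cite{lt02} lists all
of them, up to a constant factor.

\section{Discussion and conclusions}
\label{disc}

We determined the worst-case base of the {\em smodels} algorithm, with the
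standard heuristic and a fixed tie-breaking order, for all clause lengths
$t\geq2$ except $t=3$. It is $3^{1/3}$ for $t=2$, and 2 for $t\geq4$. For
$t=3$ we placed it between $1.618$ and $1.84$, and its exact value remains
open. These results concern the algorithm of Section \ref{top-view}, not
the further optimizations of a particular implementation.

Theorem \ref{main} and Corollary \ref{general} do not depend on the
heuristic. Lonc and Truszczy\'nski suspected that stable models leave
less room than classical models for pruning a search for a single
solution. For the three kinds of solvers considered here, our results
identify one obstacle. In the programs of Theorem \ref{main}, the supported
models are easy to describe, and the proof lets the solver discard all
other interpretations at no cost. The whole difficulty lies in showing
that each supported model has circular support. A better satisfiability
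procedure cannot remove it as long as loop formulas are used in one of
these three ways.

Two further problems remain. The first is to close the logarithmic gap
between Theorems \ref{main} and \ref{upper}. By Theorem \ref{transfer},
for {\em smodels} it would suffice to have $t$-programs with
$2^{n(1-O(1/t))}$ stable models.

The second is to prove a bound with base approaching 2 for solvers such as
{\em clasp}, which we have not been able to do. Such a solver may learn
clauses over bodies and use loop formulas of sets that are not exposed.
Counting loop formulas in our programs cannot give the bound. By Lemma
\ref{models}, the complements of the sets
$\bigcup_j(S_j\setminus u(S_j))$ already exclude all supported models, and
there are at most $\binom{2s-1}{3}^r$ of them.

\end{document}
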